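# Paying for every stabilizer: Lower bounds for adaptive single-copy learning beyond stabilizer states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive single-copy measurements learn a pure $n$-qubit stabilizer state from $O(n)$ copies. If the state has only $n-r$ independent stabilizers, the same algorithm spends about $2^r$ copies on each of them, and its authors asked whether this repeated cost is intrinsic. We prove that it is for mixed states. Learning the maximally mixed state of an unknown $[[n,r]]$ stabilizer code at constant confidence takes $\Theta((n-r)2^r)$ single-copy measurements, whereas two-copy measurements need $O(n)$. Even finding $k$ independent stabilizers takes $\Omega(k2^r)$ copies. For pure states of stabilizer nullity at most $r$, we prove that learning to trace distance $1/5$ takes $\Omega(n\log r)$ copies. We do not claim that this second bound is tight, but it excludes every additive bound $O(n)+f(r)$. Both lower bounds allow arbitrary adaptive single-copy measurements and unlimited classical computation, but no quantum memory between copies.

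## I. Introduction

A pure $n$-qubit stabilizer state can be identified from $O(n)$ copies by Bell sampling [1], while non-adaptive single-copy protocols need $\Omega(n^2)$ copies [2]. Bittel, Eisert, Gong, Mele and Schatzki [3] recently showed that classical feedback removes this gap. Their algorithm rotates the stabilizers into the computational basis one by one, at a constant cost per stabilizer.

Many states of interest have a large stabilizer group that falls short of determining them. One example is a *code state*, the maximally mixed state on the code space of an $[[n,r]]$ stabilizer code. It is what remains of a suitable pure stabilizer state when $r$ qubits are inaccessible. Another is a pure state of *stabilizer nullity* $r$. Clifford circuits with $r$ added $T$ gates prepare states of nullity at most $r$.

In both examples there are $n-r$ independent stabilizers, and two-copy measurements keep the two parameters apart. Bell sampling learns a code state from $O(n)$ copies, and a pure state of nullity $r$ from $O(n)+2^{O(r)}$ copies at constant accuracy [4, 5]. The known efficient single-copy algorithms instead multiply $2^r$ by a power of $n$ [3, 4, 6–8]. The smallest such bound is $O(n2^r)$, from Ref. [3].

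To our knowledge, the available lower bounds for adaptive protocols are only additive. Cho and Kim [7] proved that learning a stabilizer group takes $\Omega(2^r)$ copies, building on Refs. [9, 10]. Together with a counting argument, this gives $\Omega(n+2^r)$. The first open problem of Ref. [3] concerns this gap:

> *Must a single-copy learner pay for the $r$ missing stabilizers repeatedly, or can it pay once?*

We show that it must pay repeatedly. For code states we prove the lower bound $\Omega((n-r)2^r)$ for every $r<n$, and the procedure of Ref. [3] attains it. For $r\le n/2$, each logical qubit therefore doubles the single-copy complexity, up to an overall constant. Already $\log n$ logical qubits restore the quadratic advantage of Bell sampling, now against fully adaptive protocols. The theorem also improves the bound of Ref. [7] for stabilizer group learning by a factor $n-r$.

The main idea is to keep an account of the stabilizers that the learner has touched. For any measurement vector, the squared Pauli expectations sum to $2^n$. A fixed measurement thus places total weight at most $2^{-r}$, on average, on the nontrivial stabilizers of a random code. An adaptive learner can do much better, since it can keep measuring a stabilizer once it has met one. We therefore let a bookkeeper record each stabilizer with probability proportional to its weight, and we compare later outcomes with the code state of the recorded group. A supermartingale bounds the remaining likelihood ratio. Summing over histories then shows that the record grows by only $O(2^{-r})$ generators per copy.

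We then turn to pure states, the setting in which Ref. [3] asks for an additive bound. Here the rate $n2^r$ cannot be necessary for all $r$: estimating the fidelities with a net of the class by classical shadows [11] uses $O(n^2+2^r)$ copies. Nevertheless, an additive bound is impossible. We prove that $\Omega(n\log r)$ copies are necessary at nullity $r$, and $\Omega(n\log t)$ at $T$-count $t\le n$. The extra ingredient is a tail bound for fourth-order tensors on Clifford orbits.

The bookkeeping is similar in spirit to recording arguments in quantum query complexity [12, 13]. The bound on Pauli weights also underlies Refs. [9, 10]. The tail bound is inspired by small-set expansion and global hypercontractivity for spaces of subspaces and linear maps [14, 15], but we prove it directly.

### Conventions

Logarithms are to base two, $d=2^n$, and $n$ always exceeds a sufficiently large universal constant. For a label $a\in\mathbb F_2^{2n}$ we fix a Hermitian Pauli operator $P_a$, with $P_0=I$. The symplectic form is $[a,b]$, and $\perp$ refers to it.

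A stabilizer group $K$ includes its signs. Its space of labels is $\bar K$, and $\dim K=\dim\bar K$. Its code state is $\rho_K=d^{-1}\sum_{P\in K}P$. We write $\langle P\rangle_\rho=\operatorname{tr}(P\rho)$, and similarly for unit vectors.

A *single-copy protocol* measures each copy with a finite POVM that may depend on all earlier outcomes. In lower bounds for a random input, we may fix the protocol's internal randomness and refine its POVMs to rank one.

## II. Learning code states

In this section we determine the single-copy complexity of learning a code state. The lower bound also applies to a learner that only has to find part of the stabilizer group.

**Theorem II.1 (Main theorem).** *Let $0\le r<n$ and $1\le k\le n-r$, and let $K$ be a uniformly random stabilizer group of dimension $n-r$. A single-copy protocol that uses*
$$N\le 2^{-12}\,k\,2^r$$
*copies of $\rho_K$ outputs $k$ linearly independent elements of $\bar K$ with probability at most $1/3$. Conversely, for every $K$, $O(n+k2^r)$ copies suffice to find $k$ independent elements of $K$ with probability $2/3$. In particular, learning an $[[n,r]]$ code state has single-copy sample complexity $\Theta((n-r)2^r)$.*

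We set up the argument in a form that also covers pure states. Fix an $r$-qubit state $\sigma$ with no nontrivial Pauli stabilizer. Let $\mathcal E_n$ be the law of
$$\rho=C\left(\sigma\otimes|0\rangle\langle0|^{\otimes(n-r)}\right)C^\dagger$$
for a uniformly random Clifford $C$, and let $K$ be the stabilizer group of $\rho$. Code states correspond to $\sigma=I/2^r$.

This ensemble is closed under conditioning on stabilizers. For each stabilizer group $D$ of dimension $i\le n-r$, fix a Clifford isometry $U_D$ from $n-i$ qubits onto its code space. Conditioned on $D\le K$, the *reduced state* $U_D^\dagger\rho U_D$ has law $\mathcal E_{n-i}$ and stabilizer group $K/D$. Indeed, CNOT gates on the last $n-r$ qubits can move any $i$-dimensional group of reference stabilizers onto the last $i$ qubits. The reduced state therefore lies in the correct Clifford orbit, and its law is Clifford invariant.

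For a fixed nonzero label $a$ and a fixed $k$-dimensional space $U$, we have
$$\Pr[a\in\bar K]=\frac{2^{n-r}-1}{4^n-1}\le2^{-n-r},\qquad \Pr[U\subseteq\bar K]\le\prod_{i<k}2^{-(n-i)}\le2^{-nk/2}.\tag{1}$$

Write a rank-one POVM as $\{d\,q_y|v_y\rangle\langle v_y|\}$, and let $\mathbb E_v$ denote the average with weights $q_y$. Thus $\mathbb E_v|v\rangle\langle v|=I/d$. Outcome $y$ has probability $q_y\lambda(v_y)$, where $\lambda(v)=d\langle v|\rho|v\rangle$. Put $G_{ab}=\mathbb E_v\langle P_a\rangle_v\langle P_b\rangle_v$, and define
$$V=\mathbb E_v\lambda(v)^2=\sum_{a,b}G_{ab}\langle P_a\rangle_\rho\langle P_b\rangle_\rho,\qquad V_0=\sum_aG_{aa}\langle P_a\rangle_\rho^2,\qquad \gamma=\sum_{a\in\bar K\setminus\{0\}}G_{aa}.$$
The identity $\sum_a\langle P_a\rangle_v\langle P_a\rangle_{v'}=d|\langle v|v'\rangle|^2$ and Eq. (1) give
$$\sum_aG_{aa}=d,\qquad \sum_{a,b}G_{ab}^2=d^2\,\mathbb E_{v,v'}|\langle v|v'\rangle|^4\le d,\qquad \mathbb E_\rho\gamma\le2^{-r}.\tag{2}$$

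The next lemma turns an estimate for one fixed POVM into a bound on all adaptive protocols.

**Lemma II.2 (Progress bound).** *Let $r\ge3$, $\theta=2^{2-r}$ and $1\le m\le n-r$. Let $\kappa_1,\dots,\kappa_N\ge1$ and $B_t=\kappa_1\cdots\kappa_t$. Consider a task on inputs from $\mathcal E_n$, and assume the following.*

1. *For every $1\le t\le N$, every $n-m<n'\le n$ and every rank-one POVM on $n'$ qubits, there is a function $w(\rho)\in[0,1]$ such that*
$$(1-w)V\le\kappa_t(1+\gamma),\qquad \mathbb E_{\rho\sim\mathcal E_{n'}}w\le\epsilon_t.$$
2. *Conditioned on $D\le K$, for any $D$ of dimension less than $m$, each fixed output is correct with probability at most $\epsilon_0$.*

*Then every single-copy protocol using $N$ copies succeeds with probability at most $2\sqrt\Delta$, where*
$$\Delta=B_N\,\theta^m\binom{N+m}{m}+(1-\theta)^{-N-1}\Big(\sum_{t=1}^NB_t\epsilon_t+B_N\epsilon_0\Big).\tag{3}$$

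*Proof.* Alongside the protocol we maintain a group $D\le K$, initially trivial. Suppose that $t<N$ copies have been measured. Restrict the next POVM to the code space of $D$ using $U_D$. Compute $q,\lambda,G,V,\gamma$ for this POVM and the reduced state, and take $w$ from the first assumption for copy $t+1$.

With probability $w$ the process aborts. Otherwise it makes one of the following moves.

- *Record.* Each nonidentity $P\in K/D$, with label $a$, is chosen with probability $2G_{aa}/(1+2\gamma)$ and adjoined to $D$. No copy is used.
- *Measure.* With the remaining probability $1/(1+2\gamma)$, the protocol measures its next copy. Outcome $y$ occurs with its Born probability $q_y\lambda(v_y)$.

The process stops after an abort, after $m$ records, or after $N$ measurements. The protocol never sees the records, so the outcomes form an initial segment of a genuine run.

A *history* $h$ is the list of moves made so far, including the recorded operators and the outcomes. Let $\Lambda$ be the product of the factors $\lambda(v_y)$ along it. Consider $M=\Lambda\,2^{-\dim D}/B_t$, with $B_0=1$, and set $M=0$ upon an abort. In one move its conditional expectation is multiplied by
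$$(1-w)\,\frac{\gamma+V/\kappa_{t+1}}{1+2\gamma}\le1.$$
Thus $M$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, except with probability $1/L$, every history reached satisfies
$$\Lambda\le L\,2^{\dim D}B_t.\tag{4}$$

Give each history the weight
$$\omega(h)=\Pr[D\le K]\prod_{\text{measurements}}q_y\prod_{\text{records}}4G_{aa}.$$
Each factor is determined by $h$, with no further dependence on $\rho$. Dropping the factors $1-w$ and $1/(1+2\gamma)$ from the transition probabilities gives, for each input $\rho$,
$$\Pr[\text{the input is }\rho,\ h\text{ is reached, and (4) holds at }h]\le L\,B_t\,\omega(h)\Pr[\rho\mid D\le K].\tag{5}$$

The extensions of $h$ by one measurement have total weight $\omega(h)$. By Eq. (2), its extensions by one record have total weight
$$4\,\mathbb E[\gamma\mid D\le K]\,\omega(h)\le\theta\,\omega(h).$$
Hence the histories with $t$ measurements and $i$ records have total weight at most $\binom{t+i}{i}\theta^i$. Summed over $i$, this is at most $(1-\theta)^{-t-1}$. Likewise, the histories ending in the $m$th record have total weight at most $\binom{N+m}{m}\theta^m$.

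If the protocol succeeds, then the process makes $m$ records, or aborts, or completes all $N$ measurements with a correct output. On the event (4), we bound these three cases using Eq. (5) and the two assumptions. Their total probability is at most $L\Delta$. The success probability is therefore at most $1/L+L\Delta$, and we take $L=\Delta^{-1/2}$. ∎

For a code state, $V_0=1+\gamma$. It remains to control the terms of $V$ with $a\ne b$. These vanish for Clifford basis measurements, but not for general POVMs.

**Lemma II.3 (Off-diagonal terms).** *For a random code state and any rank-one POVM,*
$$\mathbb E\,(V-V_0)^2\le8\cdot4^{-r}\,2^{-n}.$$

*Proof.* For $c\ne0$ and $a\perp c$, set $h_c(a)=\mathbb E_v\langle P_a\rangle_v\langle P_aP_c\rangle_v=\pm G_{a,a+c}$. Grouping terms by $c=a+b$ gives $V-V_0=\sum_{c\ne0}X_c$. Here $X_c=0$ unless $c\in\bar K$, in which case
$$X_c=\langle P_c\rangle_\rho\sum_{a\in\bar K}h_c(a).$$
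Averaging over the signs of $K$ shows that $\mathbb E X_cX_{c'}=0$ for $c\ne c'$.

We have $h_c(0)=0$ and $h_c(a+c)=h_c(a)$. Also $\sum_a\langle P_a\rangle_v\langle P_aP_c\rangle_v=d\langle P_c\rangle_v$, and the terms with $[a,c]=1$ are imaginary. Taking real parts and averaging over $v$ gives $\sum_{a\perp c}h_c(a)=0$. So $h_c$ defines a function $h$ on $c^\perp/\langle c\rangle$ that has sum zero, vanishes at zero, and satisfies $\|h\|_2^2\le\frac12\sum_aG_{a,a+c}^2$.

Condition on $c\in\bar K$. A nonzero label of the quotient lies in $\bar K/\langle c\rangle$ with probability $p_1\le2^{1-n-r}$. Two distinct commuting nonzero labels both do so with probability $p_2\le2^{2-n}p_1$, and two anticommuting labels never do. The matrix $((-1)^{[a,b]})$ on the quotient has norm $2^{n-1}$. Therefore
$$\mathbb E\Big(\sum_{a\in\bar K/\langle c\rangle}h(a)\Big)^2=(p_1-p_2)\|h\|_2^2+\frac{p_2}{2}\sum_{a,b}(-1)^{[a,b]}h(a)h(b)\le2p_1\|h\|_2^2.$$
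The sum over $\bar K$ is twice the sum over the quotient. With Eq. (1), this gives $\mathbb E X_c^2\le8\cdot4^{-n-r}\sum_aG_{a,a+c}^2$. Summing over $c$ and using Eq. (2) proves the claim. ∎

*Proof of Theorem II.1.* Suppose first that $r<10$, so that $N\le k/8$. Each transcript is at most $2^{nN}$ times more likely under $\rho_K$ than under $I/d$. By Eq. (1), the success probability is at most $2^{nN-nk/2}<1/3$.

For $r\ge10$, apply Lemma II.2 with $m=\lceil k/2\rceil$, $\kappa_t=1$ and $w=\min\{1,|V-V_0|\}$. Since $V_0\ge1$, we have $(1-w)V\le V_0=1+\gamma$. All reduced systems have $n'\ge n/2$, so Lemma II.3 allows $\epsilon_t=\theta2^{-n/4}$. An output of $k$ independent labels contains a label outside $\bar D$, so Eq. (1) allows $\epsilon_0=2^{-n/2}$.

Now $\theta\le1/256$ and $\theta N\le k/1024\le m/512$. Hence
$$\theta^m\binom{N+m}{m}\le\Big(\frac{3e}{512}\Big)^m\le60^{-m},\qquad (1-\theta)^{-N-1}\le2e^{n/512}.$$
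It follows that $\Delta\le60^{-m}+2^{-n/5}$, and so $2\sqrt\Delta<1/3$.

For the upper bound we check that the procedure of Ref. [3] works on code states. Suppose that the rotated state has $\ell<n-r$ independent diagonal stabilizers. The difference $u$ of two computational-basis outcomes is uniform on the $(n-\ell)$-dimensional space of strings for which $X^u$ commutes with all of them. The $X$-parts of the stabilizers form a subspace of dimension $n-r-\ell$. So $u$ is a nonzero $X$-part with probability at least $2^{-r-1}$.

When $u\ne0$, the procedure maps $X^u$ to a single $X_i$ by CNOT gates, and then applies $H_i$ or $H_iS_i$ at random. After the CNOT gates, the old diagonal stabilizers act trivially on qubit $i$, so they stay diagonal. If $u$ is a nonzero $X$-part, a new diagonal stabilizer appears with probability at least $1/2$.

Thus $O(k2^r)$ rounds give $\ell\ge k$ with probability $5/6$. A further $n+O(1)$ samples span the affine support with probability $5/6$, which identifies the diagonal stabilizers and their signs. The last claim of the theorem follows from $k=n-r$ and $(n-r)2^r\ge n$. ∎

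## III. Learning pure states with low stabilizer nullity

For a pure state, $V$ is no longer close to $1$, because a measurement also sees the logical operators. The learner can then accumulate much more than $n$ bits of information, so a second-moment bound on the off-diagonal terms no longer suffices. We replace it by a tail bound.

**Theorem III.1 (No additive bound for pure states).** *Let $2\le r\le n$. Suppose that a single-copy protocol learns every pure $n$-qubit state of stabilizer nullity at most $r$ to trace distance $1/5$, with probability at least $2/3$. Then it uses $\Omega(n\log r)$ copies. For states prepared by Clifford circuits with at most $t$ $T$ gates, where $2\le t\le n$, the same task requires $\Omega(n\log t)$ copies. The implied constants are universal.*

In particular, there are no constant $C$ and function $f$ for which $Cn+f(r)$ copies always suffice. The hard instances encode a fixed state with small Pauli expectations.

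**Lemma III.2 (A flat logical state).** *The state $|\chi\rangle=2^{-r/2}\sum_{x\in\mathbb F_{2^r}}(-1)^{\operatorname{Tr}(x^7)}|x\rangle$ satisfies $\langle P\rangle_\chi^2\le16\cdot2^{-r}$ for every Pauli operator $P\ne\pm I$. It has $T$-count at most $7\binom r3$.*

*Proof.* Nontrivial diagonal Paulis have expectation zero. For $X$-part $u\ne0$, substitute $x=uy$ and put $c=u^7$. Up to a phase, the expectation is the bias of the quadratic function $\operatorname{Tr}(c(y^6+y^5+y^3))$ plus an affine function. Its associated bilinear form is
$$\operatorname{Tr}\Big(y^4\big[c(z^2+z)+c^2(z^8+z^2)+c^4(z^{16}+z^8)\big]\Big).$$
The bracket has at most $16$ roots $z$, so the radical has at most $16$ elements. The squared bias is at most $2^{-r}$ times the size of the radical.

Finally, $\operatorname{Tr}(x\cdot x^2\cdot x^4)$ has degree at most three in the bits of $x$. Each cubic monomial costs one CCZ gate, or seven $T$ gates. ∎

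**Lemma III.3 (Tail of the off-diagonal terms).** *Let $\sigma$ be pure, and let $J$ be an integer with $1\le J\le r\le\sqrt n$. For every rank-one POVM,*
$$\Pr_{\rho\sim\mathcal E_n}\big[V>2^{3J+15}\,V_0\big]\le2^{-Jn}.$$

The proof is given in Appendix A.

*Proof of Theorem III.1.* We may assume $r_0\le r\le\sqrt n/2$ for a large constant $r_0$. Smaller $r$ is covered by the $\Omega(n)$ bound for stabilizer states, and larger $r$ by inclusion of the classes.

Take $\sigma=|\chi\rangle\langle\chi|$. An estimate within trace distance $1/5$ determines every Pauli expectation to within $2/5$. By Lemma III.2, thresholding the absolute values at $1/2$ recovers $\bar K$. It therefore suffices to bound the probability of outputting $\bar K$.

For a unit vector $v$, the squared Pauli expectations equal their own symplectic Fourier transform [16]:
$$\langle P_a\rangle_v^2=d^{-1}\sum_b(-1)^{[a,b]}\langle P_b\rangle_v^2.$$
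Summing over $a\in\bar K$ and averaging over $v$ gives $\sum_{b\in\bar K^\perp}G_{bb}=2^r(1+\gamma)$. The expectations of $\rho$ vanish outside $\bar K^\perp$, and Lemma III.2 bounds them on $\bar K^\perp\setminus\bar K$. Hence
$$V_0\le17(1+\gamma).\tag{6}$$

Let $N=\lfloor n/400\rfloor(\lfloor\log r\rfloor+1)$, and divide the copies into epochs of length $\lfloor n/400\rfloor$. Assign the values $J=1,2,4,\ldots$ to successive epochs, so that $J\le r$ throughout. Apply Lemma II.2 with $m=\lceil n/4\rceil$. In the epoch with value $J$, let $\kappa_t=2^{23J}$, and let $w$ be the indicator of $V>2^{3J+15}V_0$. Equation (6) gives $(1-w)V\le\kappa_t(1+\gamma)$.

The reduced systems have $n'\ge3n/4$, so Lemma III.3 applies to them. In the epoch with value $J$ we obtain
$$\epsilon_t\le2^{-3Jn/4},\qquad B_t\le2^{46Jn/400}\le2^{Jn/8}.$$
Equation (1) allows $\epsilon_0=2^{-n^2/8}$. For $r_0$ large enough,
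$$\theta^m\binom{N+m}{m}\le\big(e\theta(1+N/m)\big)^m\le2^{-3rn/16},\qquad (1-\theta)^{-N-1}\le2^{n/8}.$$
Substitution into Eq. (3) gives
$$\Delta\le2^{-rn/16}+2^{n/8}\big(N2^{-5n/8}+2^{rn/8-n^2/8}\big)=2^{-\Omega(n)}.$$
So $N$ copies do not suffice. The hard states have $T$-count at most $7\binom r3$, and taking $r=\Theta(t^{1/3})$ proves the second claim. ∎

## IV. Conclusions and open questions

For code states, the cost of $2^r$ copies per stabilizer in the algorithm of Ref. [3] is optimal among all adaptive single-copy protocols. For pure states, the cost per qubit must also grow with the nullity. In both settings, two-copy measurements keep an advantage that is unbounded as $r$ grows, however much classical feedback is allowed.

Several questions remain.

- *The rate for pure states.* Theorem III.1 does not determine the dependence on $r$. The logarithm arises because we allow the likelihood ratio to grow twice as fast in each successive epoch. Can the bound be raised to $\Omega(nr)$ for arbitrary single-copy measurements?
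- *Quantum memory.* The tradeoff between memory and copies is known for stabilizer testing [3, 17]. How much memory is needed to learn a code state from $O(n)$ copies?
- *The leading constant.* The algorithm of Ref. [3] uses about $4\cdot2^r$ copies per stabilizer of a code state. Can non-Clifford measurements lower this constant?

## References

1. A. Montanaro, *Learning stabilizer states by Bell sampling*, arXiv:1707.04012.
2. S. Arunachalam, S. Bravyi, A. Dutt and T. J. Yoder, *Optimal algorithms for learning quantum phase states*, TQC 2023, arXiv:2208.07851.
3. L. Bittel, J. Eisert, W. Gong, A. A. Mele and L. Schatzki, *Adaptivity is all you need: Optimal stabilizer learning using just single-copy measurements*, arXiv:2610.02031.
4. S. Grewal, V. Iyer, W. Kretschmer and D. Liang, *Efficient learning of quantum states prepared with few non-Clifford gates*, Quantum **9**, 1907 (2025).
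5. D. Hangleiter and M. J. Gullans, *Bell sampling from quantum circuits*, Phys. Rev. Lett. **133**, 020601 (2024).
6. N.-H. Chia, C.-Y. Lai and H.-H. Lin, *Efficient learning of t-doped stabilizer states with single-copy measurements*, Quantum **8**, 1250 (2024).
7. G. Cho and D. Kim, *Single-copy stabilizer learning: average case and worst case*, arXiv:2604.24099.
8. G. Cho, C. Oh and D. Kim, *Quantum state learning beyond approximate unitary designs*, arXiv:2609.39994.
9. H.-Y. Huang, R. Kueng and J. Preskill, *Information-theoretic bounds on quantum advantage in machine learning*, Phys. Rev. Lett. **126**, 190505 (2021).
10. S. Chen, J. Cotler, H.-Y. Huang and J. Li, *Exponential separations between learning with and without quantum memory*, FOCS 2021.
11. H.-Y. Huang, R. Kueng and J. Preskill, *Predicting many properties of a quantum system from very few measurements*, Nat. Phys. **16**, 1050 (2020).
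12. M. Zhandry, *How to record quantum queries, and applications to quantum indifferentiability*, CRYPTO 2019.
13. Y. Hamoudi and F. Magniez, *Quantum time-space tradeoff for finding multiple collision pairs*, TQC 2021.
14. S. Khot, D. Minzer and M. Safra, *Pseudorandom sets in Grassmann graph have near-perfect expansion*, FOCS 2018.
15. D. Ellis, G. Kindler and N. Lifshitz, *An analogue of Bonami's lemma for functions on spaces of linear maps, and 2-2 games*, STOC 2023.
16. D. Gross, S. Nezami and M. Walter, *Schur–Weyl duality for the Clifford group with applications*, Commun. Math. Phys. **385**, 1325 (2021).
17. S. Arunachalam and L. Schatzki, *Optimal stabilizer testing and learning with limited quantum memory*, arXiv:2607.02444.

## Appendix A: Fourth-order tensors on Clifford orbits

Write $\rho=|\psi\rangle\langle\psi|$. For a vector or an operator $x$, put $x^{(4)}=x\otimes\bar x\otimes x\otimes\bar x$. We first show that a tensor has small overlap with $\psi^{(4)}$ unless it concentrates on certain eigenspaces. We then remove the concentrated parts from the tensor of a POVM.

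Let $W_a=X^{a_x}Z^{a_z}$ be the real Pauli operators. For $S\subseteq\{1,2,3,4\}$, let $W_a^S$ apply $W_a$ to the factors in $S$. Identify such sets with vectors in $\mathbb F_2^4$. If $\mathcal C\le\mathbb F_2^4$ is self-orthogonal, the operators $W_a^S$ with $S\in\mathcal C$ all commute. Their joint eigenspaces are indexed by linear maps $\alpha:\mathcal C\to\mathbb F_2^{2n}$, with eigenvalues $(-1)^{[a,\alpha(S)]}$.

We call the projector $E$ onto such an eigenspace an *atom* of type $\mathcal C$ and order $o(E)=\dim\mathcal C$. There are four kinds:

- The identity is the only atom of order zero.
- A *row* has order one and fixes a Bell state on two of the factors.
- A *slice* $E_c$ has order one and fixes the eigenvalues $(-1)^{[a,c]}$ of $W_a^{\otimes4}$.
- An *entry* has order two. It fixes Bell states $\alpha,\beta$ on the two halves of one of the three pairings of the factors, and it lies in the slice $E_{\alpha+\beta}$.

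There are at most $11d^4$ atoms. Define
$$\|\zeta\|_*^2=\max_E\ d^{\,o(E)}\,\|E\zeta\|^2.$$

**Lemma A.1.** *Under the assumptions of Lemma III.3, every fixed $\zeta\in(\mathbb C^d)^{\otimes4}$ satisfies*
$$\Pr\Big[d^4\,|\langle\psi^{(4)},\zeta\rangle|^2>d^{1/10}\|\zeta\|_*^2\Big]\le d^{-J-1}.$$

*Proof.* Generate $\psi$ one stabilizer at a time. With $m$ qubits left, choose a uniformly random signed Pauli $P$ with nonzero label $c$. Let $U$ be a Clifford isometry onto its $+1$ eigenspace, and replace $\zeta$ by $(U^{(4)})^\dagger\zeta$. Stop at $m_0=\lfloor n/80\rfloor\ge r$, and draw the remaining state from $\mathcal E_{m_0}$. By Clifford invariance this produces $\mathcal E_n$. The overlap in the lemma is at most the norm of the final tensor.

On $m$ qubits, give each atom the score $s(E)=2^{m(o(E)-4)}\|E\zeta\|^2$. Let $s_*$ be the largest score, and put
$$\Phi=\sum_Es(E)^p,\qquad p=20(J+7).$$
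We claim that one step at most doubles $\Phi$ in expectation. We may assume $s_*>0$.

Let $\Pi=(I+P)/2$. The isometry $U$ identifies the Paulis on $m-1$ qubits with the Paulis that commute with $P$, modulo $P$. So each new atom of type $\mathcal C$ corresponds to $\Pi^{(4)}$ times the sum of a *block* of old atoms of that type. The indices in a block are $\alpha+\varphi(\cdot)c$, where $\varphi$ runs over the linear functionals on $\mathcal C$. A block has at most four members, and distinct new atoms have disjoint blocks.

For an old atom with $E\zeta\ne0$, put $\epsilon_S(E)=|\langle E\zeta,W_c^SE\zeta\rangle|/\|E\zeta\|^2$. Expanding $\Pi^{(4)}$ into sixteen terms gives
$$\|\Pi^{(4)}E\zeta\|^2\le2^{o(E)-4}\,\|E\zeta\|^2\Big(1+\sum_{S\notin\mathcal C}\epsilon_S(E)\Big).$$
By the triangle inequality, the new score $s'$ of a block satisfies
$$\sqrt{s'}\le\sum_{E\text{ in the block}}\Big[s(E)\Big(1+\sum_{S\notin\mathcal C}\epsilon_S(E)\Big)\Big]^{1/2}.\tag{A1}$$
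In particular, $s'$ is at most $256$ times the largest score in the block.

Call $E$ *relevant* if $s(E)\ge2^{-m/10}s_*$. For a relevant atom and $S\notin\mathcal C$, we have $\mathbb E_c\,\epsilon_S^2\le2\cdot2^{-9m/10}$. There are three cases.

1. If $S$ is not orthogonal to $\mathcal C$, then $W_c^S$ moves the range of $E$ to an orthogonal eigenspace, so $\epsilon_S=0$.
2. If $|S|$ is odd, the operators $W_c^S$ obey the relations of the $m$-qubit Paulis, so $\sum_c\epsilon_S^2\le2^m$.
3. Otherwise $\mathcal C+\langle S\rangle$ is self-orthogonal. Its atoms $F$ inside $E$ have relative weights $\|F\zeta\|^2/\|E\zeta\|^2=2^{-m}s(F)/s(E)\le2^{-9m/10}$. Parseval's identity gives $\sum_c\epsilon_S^2\le4^m2^{-9m/10}$.

The other members of the block of a relevant atom are also small. Fix $\varphi\ne0$. As $c$ varies, the atoms indexed by $\alpha+\varphi(\cdot)c$ are orthogonal and lie in a single atom of type $\ker\varphi$. Their scores therefore sum to at most $2^ms_*$. The expected score of this member is then at most $2\cdot2^{-9m/10}s(E)$.

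Fix a relevant $E$ and apply Markov's inequality. Except with probability $O(2^{-m/2})$, every $\epsilon_S(E)^2$ with $S\notin\mathcal C$ is at most $2^{-2m/5}$, and every other score in its block is at most $2^{-2m/5}s(E)$. In that case Eq. (A1) gives $s'\le(1+O(2^{-m/5}))s(E)$.

Charge each block to its member of largest score, and use $s_*^p\le\Phi$ for blocks without a relevant member. This yields
$$\frac{\mathbb E\Phi'}{\Phi}\le\big(1+O(2^{-m/5})\big)^p+O\big(256^p\,2^{-m/2}\big)+11\cdot16^m\big(256\cdot2^{-m/10}\big)^p\le2,$$
because $160\le p=O(\sqrt n)$ and $m\ge m_0$. This proves the claim.

Initially $s_*=d^{-4}\|\zeta\|_*^2$, so at the end $\mathbb E\Phi\le11d^5(d^{-4}\|\zeta\|_*^2)^p$. The final score of the identity therefore exceeds $d^{1/20-4}\|\zeta\|_*^2$ with probability at most $11d^{5-p/20}\le d^{-J-1}$. The squared norm of the final tensor is $16^{m_0}\le d^{1/20}$ times this score. ∎

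*Proof of Lemma III.3.* Put $\xi=d\,\mathbb E_vv^{(4)}$. Then
$$V=d\langle\psi^{(4)},\xi\rangle,\qquad V_0=d\langle\psi^{(4)},E_0\xi\rangle,\qquad \|\xi\|^2\le d.$$

In each of the three pairings, the two halves of $v^{(4)}$ can be ordered so that they are complex conjugates of each other. The tensor $\xi$ then becomes the matrix $\Xi=d\,\mathbb E_v|z_v\rangle\langle z_v|$, where $z_v$ is $v\otimes\bar v$ or $v\otimes v$. Since $|z_v\rangle\langle z_v|\preceq|v\rangle\langle v|\otimes I$, we have $0\preceq\Xi\preceq I$. In particular, every row of $\xi$ has norm at most one.

Let $b_\alpha$ be the Bell coefficients of $\sqrt d\,z_\psi$. In each pairing,
$$V=\sum_{\alpha,\beta}\bar b_\alpha\Xi_{\alpha\beta}b_\beta,\qquad V_0=\sum_\alpha\Xi_{\alpha\alpha}|b_\alpha|^2.$$
The vector $z_\psi$ is an eigenvector of $W_a\otimes W_a$ for every $a\in\bar K$. Hence only terms with $\alpha+\beta\in\bar K^\perp$ contribute.

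We split $\xi$ into five parts. Let $\xi_0$ be the sum of $E_0\xi$ and all other slices with $\|E_c\xi\|^2>d^{1/2}$. For each pairing $i=1,2,3$, let $\xi_i$ consist of the entries of $\xi-\xi_0$ in that pairing whose modulus exceeds $d^{-1/10}$. Let $\zeta=\xi-\xi_0-\xi_1-\xi_2-\xi_3$.

We first bound $\|\zeta\|_*$. Fix $i\ge1$. Each slice of $\xi_i$ has squared norm at most $d^{1/2}$. The moduli of the entries of $\xi_i$ therefore sum to at most $d^{3/5}$ within one slice, and to at most $d^{11/10}$ overall. A product of two Bell states is maximally mixed on either half of another pairing, so its projection onto a row of that pairing has norm $1/d$. In the other two pairings, $\xi_i$ thus has entries of modulus at most $d^{-2/5}$ and rows of norm at most $d^{1/10}$.

Consequently $\|\zeta\|\le4d^{1/2}$, and the slices, rows and entries of $\zeta$ have norms at most $4d^{1/4}$, $4d^{1/10}$ and $3d^{-1/10}$, respectively. So $\|\zeta\|_*^2\le16d^{9/5}$. By Lemma A.1, except with probability $d^{-J-1}$,
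$$d\,|\langle\psi^{(4)},\zeta\rangle|\le4d^{-1/20}\le1.\tag{A2}$$

Each of $\xi_0,\dots,\xi_3$ is the restriction of one of the matrices $\Xi$ to a symmetric set of entries, with at most $2d^{1/2}$ entries per row. For $\xi_0$ this holds because it has at most $d^{1/2}+1$ slices. For the others it follows from the bound on the row norms. Fix one of these four parts and a row $\alpha$, and let $T$ be the set of sums $\alpha+\beta$ over the retained entries of that row.

Any $j\le n$ fixed independent labels all lie in $\bar K^\perp$ with probability at most $2^{(r+j-n)j}$. To see this, fix $\bar K$ and apply a random symplectic map to the labels. By Witt's extension theorem, each image is uniform, given the earlier ones, on a set of at least $2^{2n-j}$ vectors, while $|\bar K^\perp|=2^{n+r}$.

Take $j=3J+12$. Since $r,j=O(\sqrt n)$,
$$\Pr\big[|T\cap\bar K^\perp|\ge2^j\big]\le\big(|T|\,2^{r+j-n}\big)^j\le d^{-j/3}.$$
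Take a union bound over the four parts and the $d^2$ rows. Except with probability $d^{-J-1}$, every row has at most $2^j$ contributing entries. Positivity of $\Xi$ gives
$$|\bar b_\alpha\Xi_{\alpha\beta}b_\beta|\le\tfrac12\big(\Xi_{\alpha\alpha}|b_\alpha|^2+\Xi_{\beta\beta}|b_\beta|^2\big),$$
so each of the four parts contributes at most $2^jV_0$ to $V$. Together with Eq. (A2) and $V_0\ge1$, this gives
$$V\le4\cdot2^jV_0+1\le2^{3J+15}V_0,$$
except with probability $2d^{-J-1}\le d^{-J}$. ∎
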